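# Sharp Limits on Position Hold for VTOL UAVs using IMU and GPS Measurements with Bounded Errors and Small Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tightly a VTOL UAV, starting from level rest and subject to a speed limit, can be held around a point when its GPS and magnetometer errors are bounded but otherwise arbitrary. We prove lower bounds for every causal controller in the presence of any drift (wind and inertial sensor error). The bounds depend on a single ratio $\kappa$, which measures how poorly the sensors reveal the heading. Suppose that the initial heading is unknown and the initial position is known only to within the GPS error $\epsilon_p$. As the drift tends to zero, the least guaranteed radius tends to $\epsilon_p\sec(\frac12\arcsin\kappa)$ for $\kappa<1$, and to $2\epsilon_p$ for $\kappa\ge1$. For a known initial state we find the exact limit when $\kappa<1$, and bounds when $\kappa>1$.

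*Keywords:* VTOL, UAV, vector measurements, position control, performance limitations.

## 1 Introduction

A position controller for a vertical take-off and landing (VTOL) unmanned aerial vehicle must turn an error measured in the inertial frame into a command in the body frame. Roberts and Tayebi (2011) showed that this can be done without an attitude observer, by feeding the signals of a GPS receiver and an inertial measurement unit (IMU) straight into the control law. Their theorem assumes exact measurements, and a magnetic field that stays away from collinearity with the apparent acceleration. At hover, the latter condition says that the field has a horizontal component, and a small component is compensated by larger gains. Their simulations with noise, gyro bias and wind leave a residual position error. We ask how much error must remain under the best possible design.

Related work on this sensor set has produced observers with large domains of convergence, see Hua (2010), Berkane and Tayebi (2017), Berkane et al. (2021) and van Goor et al. (2023). It is also well known that GPS reveals the heading during manoeuvres (Hong et al., 2005). However, a vehicle that manoeuvres to learn its heading moves away from the point it is supposed to hold. We are not aware of a result that gives the exact cost of this conflict for the sensors considered here.

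The conflict is an instance of dual control (Feldbaum, 1960), posed as a target-tube problem with imperfect information (Bertsekas and Rhodes, 1971). Recent exact minimax solutions include Ho (2026), for the peak of a scalar plant with an unknown coefficient, and Rantzer (2026), for single-input linear systems. The closest model comes from robot motion planning, where a ball of position errors is combined with a cone of direction errors (Lozano-Pérez et al., 1984; Erdmann, 1989). If the cone has half-angle $\alpha$, moving against the measured position guarantees progress only outside the radius $\epsilon_p\sec\alpha$. This radius diverges as $\alpha\to\pi/2$. A vehicle with a gyroscope can do much better, since its direction error changes slowly.

In this paper we add bounded errors to the nonlinear model of Roberts and Tayebi (2011), and consider a vehicle that starts from level rest and must respect a speed limit. Suppose that the magnetometer or the GPS velocity fixes the heading to within $\alpha<\pi/2$. In the limit of small drift, we show that:

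1. If the initial position is known only to within $\epsilon_p$ and the heading is unknown, the optimal radius is $\epsilon_p\sec(\alpha/2)$, which is below $\sqrt2\,\epsilon_p$.
2. This radius jumps to exactly $2\epsilon_p$ when neither sensor is guaranteed to restrict the heading.
3. Exact knowledge of the initial state does not remove the penalty. The optimal radius is then $\epsilon_p\left(1+\tau^2/(2+2\tau)\right)$, where $\tau=\tan(\alpha/2)$.

The lower bounds hold for every positive drift. The matching controller discards hypotheses that the data contradict, as in Safonov and Tsao (1997), and finds the vertical by integrating the apparent acceleration, as in classical inertial alignment (Titterton and Weston, 2004). The main new step is a fixed-point argument showing that an informative position can be reached without leaving the optimal ball.

## 2 Background

Section 2.1 separates the attitude into heading and tilt. Section 2.2 collects standard facts about enclosing balls.

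### 2.1 Attitude Representation

The matrix $R\in SO(3)$ maps inertial coordinates to body coordinates, and $e_3$ points downwards. We write $S(x)y=x\times y$, and $x^\perp=x-(e_3^Tx)e_3$ for the horizontal part of $x$. The rotations $H(\psi)=\exp(\psi S(e_3))$ form the group $\mathbb H$ of *headings*. Every $R$ near $\mathbb H$ has a unique, smooth decomposition
$$R^T=H\exp S(\theta),$$
with $H\in\mathbb H$ and a small horizontal *tilt* $\theta$. The *pose* of a vehicle at position $p$ is the pair $(w,H)$, where $w=H^Tp$.

### 2.2 Enclosing Balls

For a nonempty compact set $X\subset\mathbb R^3$, let $\operatorname{rad}X$ and $\operatorname{cen}X$ be the radius and centre of the smallest ball containing it. Both are continuous in the Hausdorff distance. The radius is monotone and 1-Lipschitz.

Given probability weights on a finite index set, $\mathsf E$ denotes the weighted mean. We put $\operatorname{Cov}(x_j,y_j)=\mathsf E[x_j^Ty_j]-(\mathsf Ex_j)^T\mathsf Ey_j$ and $\operatorname{Var}x_j=\operatorname{Cov}(x_j,x_j)$. For any weights, $\operatorname{Var}x_j\le(\operatorname{rad}\{x_j\})^2$. There are weights, supported on the boundary of the smallest ball, for which $\mathsf Ex_j=\operatorname{cen}\{x_j\}$.

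If the angles $\psi_j$ lie in an interval of length $2\alpha\le\pi$, then
$$\operatorname{rad}\{H(\psi_j)x\}\le\|x^\perp\|\sin\alpha. \tag{1}$$
For arbitrary angles, this radius is at most $\|x^\perp\|$.

Finally, if $\|x-y\|\le s<\|x\|$, then $2x^Ty\ge\|x\|^2-s^2+\|y\|^2$, and hence
$$x^Ty\ge\|y\|\sqrt{\|x\|^2-s^2}>0. \tag{2}$$
That is, the angle between $x$ and $y$ is at most $\arcsin(s/\|x\|)$.

## 3 Position Hold Using GPS and IMU Measurements

Sections 3.1 and 3.2 give the model and the problem. Section 3.3 provides the tool for the lower bounds. Sections 3.4 and 3.5 show where the vehicle should go to gain information, and how it gets there. The controller and the main theorem are in Section 3.6.

### 3.1 Equations of Motion

The desired position is the origin. The inputs are the thrust per unit mass $u_t\ge0$ and the commanded angular velocity $\omega$. The vehicle obeys
$$\dot p=v,\qquad \dot v=ge_3-u_tR^Te_3+\delta,\qquad \dot R=-S(\omega+d)R. \tag{3}$$
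Here $\delta$ is an unknown aerodynamic acceleration and $d$ is the gyro error: the gyroscope reads $\omega$ while the body turns at $\omega+d$. The GPS receiver, magnetometer and accelerometer provide
$$y_p=p+n_p,\quad y_v=v+n_v,\quad b_1=Rr_1+n_1,\quad b_2=R(\dot v-ge_3)+n_2, \tag{4}$$
where $r_1$ is the known, constant magnetic field. Note that $b_2=-u_te_3+R\delta+n_2$.

### 3.2 Problem Formulation

Fix $\epsilon_p,\epsilon_v,\epsilon_m>0$, a drag bound $c_d\ge0$, a speed limit $\bar v>0$ and a *drift level* $\eta>0$.

**Assumption 1.** *The errors are measurable, and at every instant*
$$\|n_p\|\le\epsilon_p,\quad\|n_v\|\le\epsilon_v,\quad\|n_1\|\le\epsilon_m,\quad\|n_2\|,\|d\|\le\eta,\quad\|\delta\|\le c_d\|v\|^2+\eta.$$

A *controller* is any causal rule, with any amount of memory, that turns the outputs into a measurable, locally bounded input. It may use all of the above constants. We require only that the loop be well posed. By this we mean that, if the errors are prescribed as functions of $(t,p,v,R)$ which are continuous except at finitely many instants, there is a solution that either exists for all time or reaches an instant at which Assumption 1 fails.

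We consider two sets of initial states.

- **Cold start:** $\|p(0)\|\le\epsilon_p$, $v(0)=0$ and $R(0)\in\mathbb H$. This occurs when position hold is engaged with the current GPS reading as the target.
- **Warm start:** $p(0)=v(0)=0$ and $R(0)=I$.

A *run* is a closed-loop solution on an interval $[0,t_1]$ that starts from an allowed state and satisfies Assumption 1. A controller *holds the radius* $\rho$ if every run satisfies
$$\|p(t)\|\le\rho,\qquad\|v(t)\|\le\bar v. \tag{5}$$
Let $\rho_{\rm cold}(\eta)$ and $\rho_{\rm warm}(\eta)$ be the infima of the radii that can be held. They are nondecreasing in $\eta$, and we denote their limits as $\eta\downarrow0$ by $\rho_{\rm cold}$ and $\rho_{\rm warm}$.

The quality of the heading information is measured by
$$\kappa=\min\left\{\frac{\epsilon_m}{\|r_1^\perp\|},\ \frac{\epsilon_v}{\bar v}\right\}. \tag{6}$$
The first ratio is infinite if the field is vertical or if there is no magnetometer ($r_1=0$). For $\kappa<1$ we put $\tau=\tan(\frac12\arcsin\kappa)$.

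In the lemmas, the controller and the proofs, the unit of length is chosen so that $\epsilon_p=1$.

### 3.3 Indistinguishable Vehicles

The lower bounds come from families of vehicles that receive the same input and produce the same output while slowly drifting apart.

A *scenario* consists of a compact index set $J$, a nonempty closed subset $J'$, and functions $w_j(s)\in\mathbb R^3$ and $\psi_j(s)\in\mathbb R$. These functions are continuous on $J\times[0,3]$ and affine in $s$ between consecutive integers. We put $H_j=H(\psi_j)$, $J_s=J$ for $s\le2$, and $J_s=J'$ for $s>2$.

**Lemma 1.** *Let $c>1$, and suppose that a scenario has the following properties.*

*(i) Each state $(H_j(0)w_j(0),0,H_j(0)^T)$ is an allowed initial state.*

*(ii) Either $\kappa>1$, or all $\psi_j(s)$ lie in an interval of length $2\alpha<\pi$ with $\sin\alpha<\kappa$.*

*(iii) For all $s$ and all $q\in\mathbb R^3$,*
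$$\max_{j\in J_s}\|q+w_j(s)\|\le c\quad\Longrightarrow\quad\operatorname{rad}\{H_j(s)(q+w_j(s)):j\in J_s\}\le1.$$

*(iv) $\max_{j\in J'}\|q+w_j(3)\|\ge c$ for all $q$.*

*Then, for every $\eta>0$, no controller holds a radius smaller than $c$.*

**Proof:** Let $\sigma:[0,3]\to[0,3]$ be smooth and nondecreasing, and equal to $i$ near each integer $i$. Set $s=\sigma(t/T)$. The first two time derivatives of $w_j$ and $H_j$ vanish at $t=0$ and are uniformly $O(1/T)$ for large $T$.

Let $(q,\dot q,R_0)$ be the response of (3) to the controller's input, with $\delta=d=0$ and initial state $(0,0,I)$. Define
$$p_j=H_j(q+w_j),\qquad R_j=R_0H_j^T. \tag{7}$$
Since $H_je_3=e_3$, the triple $(p_j,\dot p_j,R_j)$ solves (3) with the same input and with
$$d_j=\dot\psi_jR_je_3,\qquad\delta_j=\ddot H_j(q+w_j)+2\dot H_j(\dot q+\dot w_j)+H_j\ddot w_j.$$
Give the controller the outputs
$$y_p=\operatorname{cen}\{p_j\},\quad y_v=\operatorname{cen}\{\dot p_j\},\quad b_1=\operatorname{cen}\{R_jr_1\},\quad b_2=-u_te_3,$$
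where the centres are taken over $J_s$. For a fixed vehicle in $J'$, this prescribes the errors as functions of time and its own state, continuous except at one instant. The well-posedness requirement therefore applies.

Put $\kappa'=1$ in the first case of (ii), and $\kappa'=\sin\alpha$ otherwise. Since $\kappa'<\kappa$, we can choose $v'>\bar v$ with $\kappa'v'<\epsilon_v$. Consider an instant at which
$$\max_{J_s}\|p_j\|\le c,\qquad\max_{J_s}\|\dot p_j\|\le v'. \tag{8}$$
Then $q$ is bounded, $\dot p_j=H_j\dot q+O(1/T)$, and $\|\dot q\|\le v'+O(1/T)$. By (iii) and (1), the errors of each vehicle in $J_s$ satisfy
$$\|n_p\|\le1,\qquad\|n_v\|\le\kappa'v'+O(1/T),\qquad\|n_1\|\le\kappa'\|r_1^\perp\|\le\epsilon_m.$$
Moreover, $d_j$, $\delta_j$ and $n_2=-R_j\delta_j$ are $O(1/T)$. For large $T$, condition (8) thus implies Assumption 1 for all of these vehicles.

The inequalities (8) are strict at $t=0$. Their left sides are continuous, apart from a possible downward jump when $J_s$ shrinks. By (iv), there is a first time $t^*\le3T$ at which one of them is an equality. A vehicle attaining this equality belongs to $J_s$ at all earlier times. Its motion on $[0,t^*]$ is therefore a run, and it violates (5) for every $\rho<c$. ∎

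### 3.4 Choice of an Informative Position

The controller will keep a set $K$ of candidate poses. After a commanded displacement $q$, the candidate $(w,H)$ predicts the position $H(w+q)$. For $c>0$ and $\ell\ge0$, define
$$\mathcal C(K)=\{q:\|w+q\|\le c\ \text{ for all }(w,H)\in K\},$$
$$\Phi_\ell(K)=\max_{\|a\|\le\ell}\operatorname{rad}\{w-H^Ta:(w,H)\in K\}.$$
The convex set $\mathcal C(K)$ consists of the safe displacements. The number $\Phi_\ell(K)$ is the accuracy with which the vehicle can be sent to any prescribed point $a$ with $\|a\|\le\ell$. Deleting candidates enlarges $\mathcal C$ and does not increase $\Phi_\ell$.

**Lemma 2.** *Let $K=\{(w_j,H(\psi_j))\}$ be finite, write $H_j=H(\psi_j)$, and suppose that $s=\Phi_\ell(K)$ satisfies $0<s<c$. Assume one of the following.*

*(a) The $\psi_j$ lie in an interval of length $2\alpha\in(0,\pi)$, $\ell\le\min\{c-s,s/4\}$, and $\sqrt{c^2-s^2}+\ell>s\tan(\alpha/2)$.*

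*(b) $\ell=0$ and $c\ge2s$.*

*Then there is $q\in\mathcal C(K)$ with $\operatorname{rad}\{H_j(w_j+q)\}\ge s$.*

**Proof:** By scaling we may take $s=1$.

*Case (a).* A common rotation of all the headings changes neither $\Phi_\ell$ nor the conclusion, so we may assume $|\psi_j|\le\alpha$. Suppose that the conclusion fails. The continuous function $y(q)=\operatorname{cen}\{H_j(w_j+q)\}$ then satisfies
$$\|H_j(w_j+q)-y(q)\|<1\quad\text{for all }j\text{ and all }q\in\mathcal C. \tag{9}$$
Since $\operatorname{rad}\{w_j\}\le1<c$, some point satisfies all the constraints defining $\mathcal C$ strictly. The outward normal cone at a boundary point $q$ is therefore generated by those vectors $w_j+q$ that have norm $c$. By (9), $\|y\|>c-1\ge\ell$ on the boundary.

Let $a$ attain the maximum defining $\Phi_\ell$. Choose a continuous function $\chi:\mathcal C\to[0,1]$ that vanishes on the boundary and equals 1 wherever $\|y\|\le\ell$. Let $\Pi$ be the projection onto $\mathcal C$. By Brouwer's theorem, the map
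$$q\mapsto\Pi\big(q-y(q)+\chi(q)a\big)$$
has a fixed point $q\in\mathcal C$.

If $q$ is interior, then $y=\chi a$. Hence $\|y\|\le\ell$, so $\chi=1$ and $y=a$. Now (9) gives $\|w_j-H_j^Ta+q\|<1$ for all $j$, contrary to the choice of $a$.

Thus $q$ is on the boundary, and $-y$ is a nonzero outward normal. Put
$$x_j=w_j+q,\quad\nu=-y/\|y\|,\quad\nu_j=H_j^T\nu,\quad k=\sqrt{c^2-1},\quad L=k+\ell.$$
There are weights, supported where $\|x_j\|=c$, such that $\mathsf Ex_j=\sigma\nu$ for some $\sigma>0$. On this support, (9) and (2) give $x_j^T\nu_j\le-k$. We also have $\nu^T\nu_j\ge\cos\alpha$. Consequently,
$$B:=-\operatorname{Cov}(x_j,\nu_j)\ge k+\sigma\cos\alpha,\qquad m:=\sqrt{\operatorname{Var}\nu_j}\le\sin\alpha. \tag{10}$$
Let $\Delta=\sin^2\alpha-m^2\in[0,1]$.

The points $\xi_j=x_j-\ell\nu_j=q+w_j-H_j^T(\ell\nu)$ have radius at most $\Phi_\ell=1$. Hence
$$\operatorname{Var}\xi_j=c^2-\sigma^2+2\ell B+\ell^2m^2\le1.$$
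Together with (10), this gives $\sigma^2\ge k^2+2\ell k+2\ell\sigma\cos\alpha+\ell^2m^2$. It follows that $\sigma\ge2\ell\cos\alpha$ and $(\sigma-\ell\cos\alpha)^2\ge L^2-\ell^2\Delta$. Since $\sqrt{L^2-\ell^2\Delta}\ge L-\ell^2\Delta/L$ and $\ell\le L$, we obtain
$$\sigma\ge L+\ell\cos\alpha-\ell\Delta. \tag{11}$$

The Cauchy–Schwarz inequality, and the fact that $\sin\alpha+m\le2$, give
$$B+\ell m^2=-\operatorname{Cov}(\xi_j,\nu_j)\le m\le\sin\alpha-\Delta/2.$$
By (10) and (11), the left side is at least $L(1+\cos\alpha)-2\ell\Delta$. As $\ell\le1/4$, we conclude that $L(1+\cos\alpha)\le\sin\alpha$. This says $L\le\tan(\alpha/2)$, which contradicts (a).

*Case (b).* Translate the $w_j$ so that their centre is 0. Take weights supported where $\|w_j\|=1$, with $\mathsf Ew_j=0$. Identify the horizontal plane with $\mathbb C$, and put $m=\mathsf Ee^{i\psi_j}$ and $b=\mathsf E[e^{i\psi_j}w_j^\perp]$. Both have modulus at most 1.

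Choose a horizontal unit vector $q$ with $|b+mq|=\big||b|-|m|\big|\le1$. Then $\|w_j+q\|\le2\le c$ for all $j$, and
$$\operatorname{Var}\big(H_j(w_j+q)\big)=2-|b+mq|^2\ge1.$$
The radius is therefore at least 1. ∎

### 3.5 Elementary Manoeuvres

We next show that the vehicle can execute displacements without knowing its heading. Let $\lambda>0$ be small, and assume $\eta\le\lambda^6$. All estimates in this section concern a run that has satisfied (5) up to the current time. The constants in $O(\cdot)$ do not depend on $\lambda$, on the run, or on the time.

**Lemma 3.** *The vectors $R(t)v(t)$ and $R(t)e_3$ can be computed from past values of $\omega$ and $b_2$ with error $O(\lambda^2)$.*

**Proof:** Extend the run to negative times as a vehicle at rest, with $\omega=0$ and $b_2=-ge_3$. Put $T=\lambda^{-2}$. On $[t-T,t]$, solve $\dot\Gamma=-S(\omega)\Gamma$ with $\Gamma(t)=I$. The matrix $\tilde R=\Gamma^TR$ satisfies $\|\dot{\tilde R}\|\le\eta$ and $\tilde R(t)=R(t)$, and
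$$\Gamma^Tb_2=\tilde R(\dot v-ge_3)+\Gamma^Tn_2.$$
Integrating by parts and using $\|v\|\le\bar v$, we find
$$\int_s^t\Gamma^Tb_2=R(t)\big(v(t)-v(s)-g(t-s)e_3\big)+O(\eta T^2).$$
For $L\le T$, let $A(L)$ be the integral of the left side over $s\in[t-L,t]$. Since $\|p\|\le\rho$ and $\eta T^3\le1$,
$$A(L)=L\,R(t)v(t)-\tfrac12gL^2R(t)e_3+O(1).$$
The required estimates are $\big(4A(T/2)-A(T)\big)/T$ and $4\big(2A(T/2)-A(T)\big)/(gT^2)$. ∎

**Lemma 4 (hop).** *Suppose that $\|v\|,\|\theta\|\le\lambda$ at the current time, and let $\|\Delta q\|\le\lambda$. From past data one can compute an input of unit duration with the following properties.*

- *Throughout the hop, $u_t-g$, $\omega$ and $v$ are $O(\lambda)$.*
- *At its end, $v$ and $\theta$ are $O(\lambda^2)$.*
- *The pose changes from $(w,H)$ to $(w+\Delta q,H)+O(\lambda^2)$.*

**Proof:** Let $p_0$ and $H$ be the position and heading at the start. Use the coordinates $z_1=H^T(p-p_0)$, $z_2=H^Tv$ and $z_3$, where $\exp S(z_3)=H^TR^T$. Then (3) becomes
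$$\dot z_1=z_2,\qquad\dot z_2=gS(e_3)z_3-(u_t-g)e_3,\qquad\dot z_3=\omega, \tag{12}$$
up to a remainder $O(\|z\|^2+|u_t-g|^2+\|\omega\|^2+\eta)$. This remainder includes $\delta$ and $d$.

System (12) consists of four chains of integrators, so it is controllable. It does not involve $H$. At the start,
$$z_1=0,\qquad z_2=Rv+O(\lambda^2),\qquad z_3=\theta=-S(e_3)Re_3+O(\lambda^2).$$
Lemma 3 therefore gives the initial value of $z$ with error $O(\lambda^2)$.

Apply the minimum-energy input that steers (12) from this estimate to $(\Delta q,0,0)$ in unit time. This input is $O(\lambda)$. For small $\lambda$, Gronwall's inequality gives $z=O(\lambda)$ throughout, and then $z=(\Delta q,0,0)+O(\lambda^2)$ at the end. The claims follow from the smoothness of the decomposition in Section 2.1. ∎

**Lemma 5 (heading fix).** *Let $\alpha\in(0,\pi/2)$ satisfy $\sin\alpha>\kappa$, and suppose that $v$ and $\theta$ are $O(\lambda^2)$ at the current time. For small $\lambda$, the controller can find a closed arc of length $2\alpha$ that contains the current heading. While it does so, the speed stays strictly below $\bar v$ and the position changes by $O(\lambda^2)$. Afterwards, $v$, $\theta$ and the change of pose are $O(\lambda^2)$.*

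**Proof:** If $\kappa=\epsilon_m/\|r_1^\perp\|$, no motion is needed. Indeed,
$$\|b_1^\perp-H^Tr_1^\perp\|\le\epsilon_m+O(\lambda^2)\le\|r_1^\perp\|\sin\alpha,$$
and (2) gives the arc.

Otherwise $\kappa=\epsilon_v/\bar v$, and we use a short dash. Fix $v_0<\bar v$ with $\epsilon_v<v_0\sin\alpha$. Fix also a smooth function $f$, supported in $(0,1)$, with $\max|f'|=f'(1/2)=1$. Measuring time from the start of the dash, put
$$q_d(t)=v_0\lambda^2f(t/\lambda^2)e_1,\qquad u_t=\|ge_3-\ddot q_d\|,\qquad0\le t\le\lambda^2.$$
Let $R_d$ be the rotation about $e_2$ with $u_tR_d^Te_3=ge_3-\ddot q_d$, and define $\omega$ by $\dot R_d=-S(\omega)R_d$. Then $R_d=I$ at both ends, and $\int u_t\,dt=O(1)$.

The matrix $R_d^TR$ changes at rate at most $\eta$, so it equals $H^T+O(\lambda^2)$ throughout. Hence $\dot v=H\ddot q_d+O(\lambda^2u_t)+\delta$. Since $\delta$ is bounded, integration gives
$$v=H\dot q_d+O(\lambda^2).$$
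This proves the claims about the motion. At the midpoint of the dash, $\|y_v^\perp-v_0He_1\|\le v_0\sin\alpha$ for small $\lambda$, and (2) again gives the arc. ∎

### 3.6 Position Controller

We distinguish three cases.

| Case | Conditions | Value $c^*$ |
|---|---|---|
| A | cold start, $\kappa<1$ | $\sqrt{1+\tau^2}$ |
| B | warm start, $\kappa<1$ | $1+\tau^2/(2+2\tau)$ |
| C | cold start, $\kappa\ge1$ | $2$ |

In cases A and B, $c^*$ is the root of
$$\sqrt{c^2-1}+\ell=\tau, \tag{13}$$
with $\ell=0$ and $\ell=c-1$, respectively. In case B we have $c^*<5/4$.

Given $\rho>c^*$, choose $c\in(c^*,\rho)$, with $c<5/4$ in case B. For a small $\gamma>0$, put $\bar s=1+4\gamma$. Take $\ell=c-\bar s$ in case B, and $\ell=0$ otherwise. In cases A and B, take $\alpha$ slightly larger than $\arcsin\kappa$. By (13) and continuity, these choices can be made so that $\bar s<c$, $c+3\gamma<\rho$, and the inequalities required in Lemma 2 hold for every $s\in[1,\bar s]$.

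We measure the distance between poses by $\|w-w'\|+\rho\|H-H'\|$. Initially, $K$ is the set of allowed initial poses. The controller repeats the following cycle, starting each time with $q=0$.

1. In cases A and B, perform a heading fix and delete from $K$ the candidates outside the arc.
2. Replace $K$ by a maximal $\gamma$-separated subset $\{(w_j,H_j)\}$.
3. While $\Phi_\ell(K)>1+2\gamma$, move $q$ to a point given by Lemma 2, read $y_p$, and delete every candidate with $\|y_p-H_j(w_j+q)\|>1+2\gamma$.
4. Move $q$ to $-\operatorname{cen}\{w_j\}$, the centre being taken over the remaining candidates. Replace $K$ by the closed $2\gamma$-neighbourhood of $\{(w_j+q,H_j)\}$.

Each move of $q$ follows a straight segment and is flown as $\lceil2c/\lambda\rceil$ equal hops.

**Theorem 1.** *Consider the system (3)–(4) under Assumption 1, with $\kappa$ given by (6).*

*(a) If $\kappa<1$ and $\tau=\tan(\frac12\arcsin\kappa)$, then*
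$$\rho_{\rm cold}=\epsilon_p\sqrt{1+\tau^2},\qquad\rho_{\rm warm}=\epsilon_p\left(1+\frac{\tau^2}{2(1+\tau)}\right).$$

*(b) If $\kappa\ge1$, then $\rho_{\rm cold}=2\epsilon_p$.*

*(c) If $\kappa>1$, then $(1+2/\sqrt{27})\,\epsilon_p\le\rho_{\rm warm}\le2\epsilon_p$.*

*The lower bounds hold for every $\eta>0$. If $\kappa\ge1$ or $\kappa=\epsilon_m/\|r_1^\perp\|$, the upper bounds are approached, as $\eta\downarrow0$, with $u_t-g$ and $\omega$ arbitrarily small.*

**Proof:** We first analyse the controller, and then construct the scenarios.

*Upper bounds.* We claim that, for small $\lambda$ and $\eta\le\lambda^6$, the following statements hold at the start of each cycle:

- $v$ and $\theta$ satisfy the terminal bounds of Lemma 4;
- $K$ is compact and contains the true pose;
- $\Phi_\ell(K)\le\bar s$, and $\|w\|\le\bar s$ on $K$.

They hold at $t=0$. Assume that they hold at the start of a cycle, and follow the run for as long as (5) is satisfied.

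Step 1 retains the true pose. After step 2, some candidate $j^*$ is within $\gamma$ of the true pose at the start of the cycle. By compactness of $\{\|w\|\le\bar s\}\times\mathbb H$, there are at most $N$ candidates, where $N$ is independent of $\lambda$ and of the cycle.

In each pass through step 3, the predicted positions have radius greater than $1+2\gamma$. At least one candidate is therefore deleted, whatever the reading.

The convex set $\mathcal C(K)$ contains $0$, grows as candidates are deleted, and contains each new destination. Hence $q$ stays in it, and each segment has length at most $2c$. Each hop then has length at most $\lambda$. It also starts with $\|v\|,\|\theta\|=O(\lambda^2)\le\lambda$, so Lemma 4 applies.

Over the heading fix and at most $N$ segments, the accumulated pose error is at most
$$\big(N\lceil2c/\lambda\rceil+1\big)\,O(\lambda^2)\le\gamma$$
for small $\lambda$. At the end of each hop, the true pose is thus within $2\gamma$ of $(w_{j^*}+q,H_{j^*})$. In particular,
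$$\|p-H_{j^*}(w_{j^*}+q)\|\le2\gamma.$$
It follows that $j^*$ is never deleted. Step 3 therefore ends after at most $N-1$ passes, and the cycle does have at most $N$ segments.

Throughout the cycle, $\|p\|\le c+2\gamma+O(\lambda)<\rho$ and $\|v\|<\bar v$. Since these inequalities are strict, (5) cannot fail during the cycle.

After step 4, $K$ contains the true pose. Before the enlargement, both $\Phi_\ell$ and $\max_j\|w_j+q\|$ are at most $1+2\gamma$. Since $\ell\le\rho$, the enlargement increases each by at most $2\gamma$. The cycle ends with a hop, so the claim holds for the next cycle.

Every cycle lasts at least one time unit, and the input is fixed in advance on each manoeuvre. The loop is therefore well posed, and the controller holds $\rho$. The upper bound in (c) follows because a warm start is a particular cold start. When no dash is needed, $u_t-g$ and $\omega$ are $O(\lambda)$.

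*Lower bound in (b).* Let $(q,\dot q,R_0)$ be as in the proof of Lemma 1, and put $D=1+\eta t^2/2$. For every $\psi$, consider the vehicle
$$p_\psi=De_1+H(\psi)q,\qquad R_\psi=R_0H(\psi)^T.$$
It has a cold start, with $d=0$ and $\delta=\eta e_1$. Give the controller the outputs
$$y_p=De_1+(e_3^Tq)e_3,\quad y_v=\dot y_p,\quad b_1=(e_3^Tr_1)R_0e_3,\quad b_2=-u_te_3.$$
Since $\|r_1^\perp\|\le\epsilon_m$ and $\bar v\le\epsilon_v$, all of these motions are runs while $\|q^\perp\|\le1$ and $\|\dot q^\perp\|\le\bar v$.

If neither bound is ever reached, the positions are unbounded. Otherwise, at the first time one is reached, either $\max_\psi\|p_\psi\|\ge D+1>2$ or $\max_\psi\|\dot p_\psi\|\ge\dot D+\bar v>\bar v$. This proves (b).

*Lower bounds in (a).* Fix $0<\alpha<\arcsin\kappa$. Define $c$ by
$$\sqrt{c^2-1}+\ell=\tan(\alpha/2),$$
with $\ell=0$ for the cold start and $\ell=c-1<1/4$ for the warm start. As $\alpha\uparrow\arcsin\kappa$ we have $c\to c^*$, so it suffices to construct a scenario for Lemma 1.

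Write $c=\sec\beta$, where $0<\beta\le\alpha/2$. Since $\sin\alpha\tan(\alpha/2)=1-\cos\alpha$,
$$D_0:=1-\ell\sin\alpha=\cos\alpha+\tan\beta\sin\alpha=c\cos(\alpha-\beta).$$
Take $J'=\{1,2\}$. On $[2,3]$, put
$$(w_1,\psi_1)=(e_1,0),\qquad(w_2,\psi_2)=\big((1-2D)e_1,\,2\alpha\big),$$
where $D$ increases affinely from $D_0$ to $c$. Property (iv) holds because $\|w_1-w_2\|=2c$ at the end.

To check (iii) on $[2,3]$, write $D=c\cos\phi$ with $0\le\phi\le\alpha-\beta$, and put $U=q+(w_1+w_2)/2$. The premise $\|U\pm De_1\|\le c$ implies $\|U\|\le c\sin\phi$. Half the distance between the two positions is then
$$\|D\cos\alpha\,e_1-\sin\alpha\,S(e_3)U\|\le c\cos(\alpha-\phi)\le c\cos\beta=1.$$

For the cold start, take $J=J'$ and keep both vehicles constant on $[0,2]$. Since $D_0=1$, their initial states are allowed, and the scenario is complete.

For the warm start we need a preparation on $[0,2]$. We describe it for any family $J'$ satisfying
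$$|\psi_j(2)|\le\pi,\qquad\|w_j(2)\|+2(c-1)\left|\sin\tfrac12\psi_j(2)\right|\le1. \tag{14}$$
The above pair satisfies (14), because $\|w_2(2)\|=1-2\ell\sin\alpha$.

Form $J$ by adding one vehicle for each unit vector $a$, with $\psi_a=0$ and $w_a=\min\{s,1\}a$. For $j\in J'$, keep $(w_j,\psi_j)$ at zero on $[0,1]$, and interpolate linearly on $[1,2]$. All vehicles then have a warm start.

On $[0,1]$, every position is within distance 1 of $q$. On $[1,2]$, the premise of (iii), applied to the added vehicles, gives $\|q\|\le c-1$. Hence, by (14),
$$\|H_j(q+w_j)-q\|\le\|w_j\|+2\|q\|\left|\sin\tfrac12\psi_j\right|\le1$$
for $j\in J'$. The added vehicles are also within distance 1 of $q$. This proves (iii) on $[0,2]$. For our pair, all headings lie in $[0,2\alpha]$, so (ii) holds, and (a) follows.

*Lower bound in (c).* Put $\ell=2/\sqrt{27}$ and $c=1+\ell$. Index $J'$ by the heading $\psi\in[-\pi,\pi]$. On $[2,3]$, take
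$$w_\psi=D\,H(\psi)^Te_1+\tfrac12\ell e_1,$$
where $D$ increases affinely from $\ell$ to $c$.

With $U=q+\frac12\ell e_1$, the positions are $De_1+H(\psi)U$. Their radius is $\|U^\perp\|$, and their largest norm is at least $D+\|U^\perp\|$. This gives (iv). It also gives (iii) on $[2,3]$, since $c-D\le1$.

Finally, with $x=|\sin(\psi/2)|$, the Cauchy–Schwarz inequality yields
$$\|w_\psi(2)\|+2\ell x=\ell\left(\sqrt{\tfrac94-2x^2}+2x\right)\le\ell\cdot\tfrac32\sqrt3=1.$$
Thus (14) holds, and the same preparation completes the scenario. Property (ii) holds because $\kappa>1$. ∎

## 4 Numerical Values

The following table evaluates Theorem 1 in units of $\epsilon_p$. The last column is the progress threshold $\sec(\arcsin\kappa)$ for the simple feedback mentioned in the introduction.

| $\kappa$ | $\rho_{\rm cold}$ | $\rho_{\rm warm}$ | $1/\sqrt{1-\kappa^2}$ |
|---|---|---|---|
| $1/6$ | 1.004 | 1.003 | 1.014 |
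| $0.5$ | 1.035 | 1.028 | 1.155 |
| $0.8$ | 1.118 | 1.083 | 1.667 |
| $0.96$ | 1.250 | 1.161 | 3.571 |
| $\kappa\uparrow1$ | $\sqrt2$ | $5/4$ | $\infty$ |
| $\kappa>1$ | $2$ | between 1.384 and 2 | not defined |

Roberts and Tayebi (2011) simulate the field $r_1=[0.18,0,0.54]$ G, with a magnetometer standard deviation of $0.01$ G. As an illustration, take the hard bound $\epsilon_m=0.03$ G and a speed limit $\bar v<\epsilon_v$. Then $\kappa=1/6$, and the heading uncertainty costs less than half a percent.

For a field of the same strength, $\kappa$ reaches 1 at an inclination of about $87^\circ$. Beyond this inclination, a field that is not exactly vertical still satisfies the non-collinearity condition at hover. Nevertheless, the optimal cold-start radius is the same as with no magnetometer.

## 5 Conclusion

We have determined the least radius within which a VTOL UAV can be held from level rest, under bounded GPS and magnetometer errors, in the limit of small drift. For this problem, the non-collinearity condition is replaced by the ratio $\kappa$. From a cold start, heading uncertainty costs less than a factor $\sqrt2$ when $\kappa<1$, and exactly a factor 2 otherwise. No choice of gains, observer or probing motion improves these values.

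The controller is intended to prove that the bounds are sharp. It requires very small drift, and it uses large, brief inputs when the heading is obtained from the GPS velocity. We have not determined the optimal radius at a fixed positive drift, nor the exact warm-start radius for $\kappa\ge1$.

## References

Berkane, S. and Tayebi, A. (2017). Attitude and gyro bias estimation using GPS and IMU measurements. arXiv:1703.05696.

Berkane, S., Tayebi, A., and de Marco, S. (2021). A nonlinear navigation observer using IMU and generic position information. *Automatica*, 127. arXiv:2006.14056.

Bertsekas, D. P. and Rhodes, I. B. (1971). On the minimax reachability of target sets and target tubes. *Automatica*, 7.

Erdmann, M. A. (1989). *On Probabilistic Strategies for Robot Tasks*. PhD thesis, MIT.

Feldbaum, A. A. (1960). Dual control theory I. *Automation and Remote Control*, 21.

Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

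Hong, S., Lee, M. H., Chun, H.-H., Kwon, S.-H., and Speyer, J. L. (2005). Observability of error states in GPS/INS integration. *IEEE Transactions on Vehicular Technology*, 54.

Hua, M.-D. (2010). Attitude estimation for accelerated vehicles using GPS/INS measurements. *Control Engineering Practice*, 18.

Lozano-Pérez, T., Mason, M. T., and Taylor, R. H. (1984). Automatic synthesis of fine-motion strategies for robots. *International Journal of Robotics Research*, 3.

Rantzer, A. (2026). Minimax optimal dual control – The single input case. arXiv:2604.18550.

Roberts, A. and Tayebi, A. (2011). A new position control strategy for VTOL UAVs using IMU and GPS measurements. arXiv:1106.0016.

Safonov, M. G. and Tsao, T.-C. (1997). The unfalsified control concept and learning. *IEEE Transactions on Automatic Control*, 42.

Titterton, D. H. and Weston, J. L. (2004). *Strapdown Inertial Navigation Technology*, 2nd edition. IEE.

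van Goor, P., Hamel, T., and Mahony, R. (2023). Constructive equivariant observer design for inertial navigation. arXiv:2308.11124.
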